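# Total variation minimization by one graph cut: how many nodes per pixel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa's graph minimizes an anisotropic total variation energy over the levels $0,\dots,n$ with one minimum cut and $n$ nodes per pixel. We show that $O(\log n)$ nodes per pixel suffice for the Rudin–Osher–Fatemi model. The quantized problem is solved exactly, for real data, with capacities that are large but independent of the size of the image. This order is optimal when the regularization weight $\lambda$ is at least a fixed positive power of $n$. For the TV-$L^1$ model with $\lambda>1$, and for inpainting, none of Ishikawa's $n$ nodes can be saved. The lower bounds concern translation-invariant, nearest-neighbour constructions with finite, size-independent capacities, in which every minimum cut, on every periodic image, is decoded pixel by pixel into a solution.

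## 1 Introduction

This paper is about the size of the graphs through which one solves exactly the quantized Rudin–Osher–Fatemi (ROF) problem [20]

$$\min_{z_i\in\{0,\dots,n\}}\ \lambda\sum_{\{i,j\}}|z_i-z_j|+\frac12\sum_i (z_i-G_i)^2 \tag{1}$$

and the TV-$L^1$ problem [7]

$$\min_{z_i\in\{0,\dots,n\}}\ \lambda\sum_{\{i,j\}}|z_i-z_j|+\sum_i |z_i-G_i| . \tag{2}$$

The first sums run over pairs of neighbouring pixels. The data $G_i\in[0,n]$ are real in (1) and integer in (2).

Chambolle [5] describes two reductions of such problems to minimum cuts. The dyadic method, also due to Darbon and Sigelle [9], finds the binary digits of $z$ one after another. It uses about $\log_2 n$ cuts with one node per pixel, each graph being built from the outcome of the previous cuts. Ishikawa's representation [15] uses a single cut, in a graph written down in advance. But it has $n$ nodes per pixel, and its memory consumption kept it from being run with 256 levels in [5].

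We ask how small a graph of the second kind can be. Neither method makes any difference between (1) and (2), yet the answer does.

- For (1), one cut with $O(\log n)$ nodes per pixel is enough (Theorem 2.2). As in Ishikawa's graph, the same pattern is repeated at every pixel, whatever the size of the image, and the data enter only the terminal arcs. The order $\log n$ is optimal if $\lambda\ge n^\gamma$ for a fixed $\gamma>0$ (Proposition 2.3).
- For (2) with $\lambda>1$, and for inpainting, the least number of nodes per pixel is exactly $n$ (Theorem 2.4).

The lower bounds are for the *local representations* of Definition 2.1. These are fixed nearest-neighbour patterns with finite capacities, all of whose minimum cuts decode pixelwise to solutions on periodic images of every size. The value of a cut need not bear any relation to the energy, and the coding of the levels is arbitrary.

Section 2 gives the framework and the statements. The graph for (1) is built in Section 3, and the lower bounds are proved in Section 4. In Section 5 we compare the different reductions.

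Codings of labels by binary variables are studied in [19, 16]. Logarithmic codings have been used for approximate minimization, with one cut in [12] and with a sequence of cuts in [18]. The method of [1] reduces the storage needed for the arcs of Ishikawa's graph but keeps its nodes. The closest lower bound we know is in [2], where a count of parameters shows that the unary coding is optimal for reproducing *arbitrary* pairwise energies. Such a count does not apply to one fixed interaction, nor to reductions that preserve only the minimizers. We claim no gain in running time, since parametric flow algorithms already solve (1) within essentially the worst-case bound for one cut [14, 6].

Several of our tools are borrowed. Rapidly decreasing capacities make a network perform a sequential computation in the P-completeness proof for maximum flow [10]. Separate nodes for a variable and its negation are familiar from roof duality [13]. Dyadic subdivisions shifted by fractions with an odd denominator appear, for instance, in [8]. Carstensen [4] showed that a small parametric network can have exponentially many optimal cuts. A simulation of an algorithm for (1) along the lines of [10], however, gives a network that depends on the size of the image and on the precision of the data. The work in Section 3 lies in removing both dependences, and Theorem 2.4 shows that this cannot always be done.

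## 2 The abstract framework

### 2.1 Energies and binary problems

The pixels are the vertices of a finite graph whose edges $\{i,j\}$ carry weights $\alpha_{ij}\in(0,\lambda]$. We put $J(z)=\sum_{\{i,j\}}\alpha_{ij}|z_i-z_j|$, fix $n\ge2$, and consider

$$\min_{z_i\in\{0,\dots,n\}} J(z)+\sum_i H(G_i,z_i), \tag{3}$$

where the data $G_i$ belong to some set $\mathcal D$. A *periodic grid* is the four-neighbour graph on $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $N_1,N_2\ge3$ and all weights equal to $\lambda$.

For $t\in\{\frac12,\dots,n-\frac12\}$ we introduce the binary problem

$$\min_{\theta_i\in\{0,1\}} J(\theta)+\sum_i\Big(H(G_i,t+\tfrac12)-H(G_i,t-\tfrac12)\Big)\theta_i . \tag{$P_t$}$$

By the co-area formula, the energy of $z$ in (3) is a constant plus the sum over $t$ of the energies of $\chi_{\{z>t\}}$ in $(P_t)$. Hence $z$ solves (3) whenever each $\chi_{\{z>t\}}$ solves $(P_t)$.

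### 2.2 Local representations

A function $F$ of binary variables is *submodular* if $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$. Its minimizers then form a lattice, and minimizing over some of the variables leaves a submodular function of the others.

A *cut function* is a polynomial of degree at most two in which all products of two variables have nonpositive coefficients. It is submodular. Up to a constant, it is the capacity of the cuts of a graph with one node per variable, besides the two terminals [11, 17]. We therefore call the variables *nodes*.

**Definition 2.1** A *local representation* of (3) with $m$ nodes per pixel consists of the following objects, for $g,g'\in\mathcal D$:

- real-valued submodular functions $U(g;\cdot)$ on $\{0,1\}^m$ and $W_1(g,g';\cdot)$, $W_2(g,g';\cdot)$ on $\{0,1\}^{2m}$;
- decoding maps $\varphi(g;\cdot):\{0,1\}^m\to\{0,\dots,n\}$.

We require that on every periodic grid and for all data, every minimizer $x$ of

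$$F(x)=\sum_i U(G_i;x_i)+\sum_i\sum_{k=1,2}W_k(G_i,G_{i+e_k};x_i,x_{i+e_k})$$

gives a solution $z_i=\varphi(G_i;x_i)$ of (3). Here $e_1,e_2$ are the unit vectors.

These objects may depend in any way on $n$, $\lambda$ and $H$, but not on the size of the grid. Auxiliary nodes attached to an edge are counted with one of its endpoints.

Ishikawa's graph is a local representation with $m=n$, for any $H$. Writing $h_k=H(g,k)-H(g,k-1)$, it is given by

$$U(g;x)=\sum_{k=1}^n h_kx^k+C\sum_{k=2}^n(x^k-x^{k-1})^+,\qquad W_1=W_2=\lambda\sum_{k=1}^n|x^k-y^k|,\qquad \varphi=\sum_{k=1}^n x^k .$$

The usual $C=\infty$ can be replaced with $C=1+\sum_k|h_k|$. Indeed, sorting the bits of all pixels simultaneously does not increase the terms $W_k$, and it strictly decreases $U$ at every pixel that was not sorted.

### 2.3 Main results

**Theorem 2.2** *Let $\nu\ge0$ and*

$$H(g,z)=\tfrac12(z-g)^2+\nu|z-g| . \tag{4}$$

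*Assume that the data lie in $[0,n]$, that they are integers if $\nu>0$, and that each pixel has at most $\Delta$ neighbours, $\Delta\geq 1$. Let $D=\lceil\log_2(5n)\rceil$. There is a cut function with at most*

$$10\,(5\Delta+2)(D+1)$$

*nodes and $O(\Delta D^2)$ arcs per pixel, every minimizer of which is decoded pixel by pixel into a solution of (3). The data enter only its linear terms, and do so affinely. On periodic grids the construction is a local representation.*

*If the weights, the data and $\nu$ are integers, the capacities can be taken to be integers with $O\big(\log n\cdot\log(n\Delta+\lambda+\nu)\big)$ bits.*

Problem (1) is the case $\nu=0$. A simple count complements the theorem.

**Proposition 2.3** *Every local representation of (1) has $m\ge\log_2\big(1+\min\{n,\lfloor4\lambda\rfloor\}\big)$.*

Our second main result applies when two data terms are affine and cancel each other.

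**Theorem 2.4** *Assume that $\mathcal D$ contains values $g^+,g^-,g_0,\dots,g_n$, not necessarily distinct, such that*

1. *$H(g^\pm,z)=\pm\beta z+\text{constant}$ for some $\beta$ with $0\le\beta<\lambda$;*
2. *$a$ is the only minimizer of $H(g_a,\cdot)$, for $a=0,\dots,n$.*

*Then every local representation of (3) has $m\ge n$.*

For (2) with $\lambda>1$, take $g^+=0$, $g^-=n$ and $g_a=a$. In inpainting, the data term is quadratic at known pixels and zero at missing ones. There we take $g^+=g^-=$ "missing" and $\beta=0$, so that any $\lambda>0$ is allowed.

## 3 A graph with logarithmically many nodes per pixel

We prove Theorem 2.2. Let $H_i=H(G_i,\cdot)$, and let $w$ be the minimizer of $J(w)+\sum_iH_i(w_i)$ over real vectors. By truncation, $0\le w_i\le n$. The optimality conditions provide numbers $\xi_{ij}=-\xi_{ji}$ with

$$|\xi_{ij}|\le\alpha_{ij},\qquad \xi_{ij}=\alpha_{ij}\ \text{ if }w_i>w_j,\qquad p_i:=-\sum_j\xi_{ij}\in\partial H_i(w_i). \tag{5}$$

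By strong convexity, every $\psi\in\partial H_i(t)$ satisfies

$$\psi-p_i\le t-w_i\ \text{ if }t<w_i,\qquad \psi-p_i\ge t-w_i\ \text{ if }t>w_i . \tag{6}$$

The plan is to add up the successive binary problems of the dyadic method with rapidly decreasing weights. Each problem must depend on the earlier digits and also on their negations. We obtain the negations by treating $-w$ along with $w$.

The difficulty is that $w_i$ may be arbitrarily close to a threshold. The later problems, however small their weights, can then alter the corresponding digit, or make it disagree with its intended negation. All subsequent digits of that pixel become meaningless, and they could corrupt those of its neighbours. We therefore run five shifted copies of the method. At each pixel at most one copy fails, and the other four are used to shield the neighbours from it.

### 3.1 Five dyadic subdivisions

For a *colour* $c\in\{0,\dots,4\}$ and a *scale* $h\in\{0,\dots,D\}$, let

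$$T^{c,h}=\{k/5:\ k\in2^h\mathbb Z,\ k\equiv c \pmod 5\}.$$

This is an arithmetic progression with step $2^h$. The components of its complement are the *$(c,h)$-windows*. For $h\ge1$, adding their midpoints to $T^{c,h}$ gives $T^{c,h-1}$. Since $2^h$ is invertible modulo 5, a $(c,h)$-window contains exactly one point of $T^{c',h}$ for each $c'\ne c$. These four points divide it into five equal parts.

We call pixel $i$ *$(c,h)$-regular* if $\operatorname{dist}(w_i,T^{c,h})\ge1/10$. In that case $t_i^{c,h}$ denotes the midpoint of the $(c,h)$-window containing $w_i$. At most one multiple of $1/5$ lies at distance less than $1/10$ from $w_i$. Thus *each pixel fails to be regular for at most one colour*.

Finally, $[0,n]\subset[0,2^D/5)$, and all the sets $T^{c,D}$ lie in $(2^D/5)\mathbb Z$. So every $(c,D)$-regular pixel has the same window, the one containing $(0,2^D/5)$. Its midpoint $t_c$ does not depend on the data.

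### 3.2 The graph

There is one *layer* for each triple $(\varepsilon,c,h)$, with $\varepsilon=\pm1$. In each layer, pixel $i$ owns

- a *digit* $y_i$;
- a *sign* $s_i$, which is omitted with all its terms if $\nu=0$;
- for each neighbour $j$, a *relay* $v_{ij}$ and four *votes* $b_{ij}^{c'}$, $c'\neq c$.

This gives the announced number of nodes. We write the indices $(\varepsilon,c,h)$ only when several layers are involved. Let

$$M_i^{\varepsilon,c,h}=\varepsilon t_c+\sum_{k=h+1}^D2^{k-1}\Big(y_i^{\varepsilon,c,k}-\frac12\Big). \tag{7}$$

Whatever the digits, $\varepsilon M_i^{\varepsilon,c,h}$ is the midpoint of some $(c,h)$-window. It is meant to be $t_i^{c,h}$. In layer $(\varepsilon,c,h)$ we set

$$\tau_i=-M_i^{-\varepsilon,c,h},\qquad \psi_i=\tau_i-\varepsilon G_i+\nu(1-2s_i),\qquad \pi_{ij}=\sum_{c'\ne c}b^{c'}_{ij}-2,$$

and we define two energies, in which $(i,j)$ runs over ordered pairs of neighbours:

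$$B^{\varepsilon,c,h}=-\sum_{(i,j)}\sum_{c'\ne c}b_{ij}^{c'}\big(M_j^{\varepsilon,c',h}-\tau_i\big)-\sum_is_i\Big(\varepsilon G_i-\tau_i+\frac1{20}\Big),$$

$$E^{\varepsilon,c,h}=\sum_i\psi_iy_i+\sum_{\{i,j\}}\alpha_{ij}\big(|y_i-v_{ij}|+|v_{ij}-v_{ji}|+|v_{ji}-y_j|\big)-3\sum_{(i,j)}\alpha_{ij}\pi_{ij}v_{ij}.$$

Let $B^h$ and $E^h$ be their sums over $\varepsilon$ and $c$. With

$$\Gamma=\max\{(8\Delta+1)2^D,\ 3\lambda,\ 2\nu\},\qquad \omega=\lceil20\Gamma\rceil+1,$$

the total energy is

$$F=\sum_{h=0}^D\big(\omega^{2h+1}B^h+\omega^{2h}E^h\big). \tag{8}$$

The digits have nonnegative coefficients in $M$, hence nonpositive coefficients in $\tau$. Also $|y-v|=y+v-2yv$ for binary variables. It follows that $F$ is a cut function.

Each term involves one pixel or two neighbours, and does not depend on the rest of the graph. There are $O(\Delta D^2)$ monomials per pixel, and $G_i$ appears only in the linear terms $G_iy_i$ and $G_is_i$. For integer weights, data and $\nu$, the coefficients of $20F$ are integers of size $\omega^{O(D)}$. It remains to decode the minimizers.

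### 3.3 The minimum cuts

From now on we fix a minimizer of $F$.

**Lemma 3.1** *In every layer $(\varepsilon,c,h)$:*

1. *$b_{ij}^{c'}=1$ if and only if $M_j^{\varepsilon,c',h}>\tau_i$;*
2. *$\psi_i$ is a subgradient of $H(\varepsilon G_i,\cdot)$ at $\tau_i$;*
3. *$v_{ij}=1$ if $\pi_{ij}>0$, and $v_{ij}=0$ if $\pi_{ij}<0$.*

*Proof.* The number $M_j^{\varepsilon,c',h}-\tau_i$ is a nonzero multiple of $1/5$, because $c'\ne c$. If $\nu>0$, then $\varepsilon G_i-\tau_i$ is a multiple of $1/10$. So in $B^h$ each vote and each sign multiplies a factor of absolute value at least $1/20$.

Apart from $B^h$, such a node appears only in $E^h$, which it can change by at most $\Gamma<\omega/20$. It therefore takes the value preferred by $B^h$. This proves 1. It also shows that $s_i=1$ exactly when $\tau_i\le\varepsilon G_i$, which gives 2.

A relay appears only in $E^h$, and changing it alters the absolute values there by at most $2\alpha_{ij}<3\alpha_{ij}$. This proves 3. □

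The last argument is valid for any values of the digits, as long as the relays are optimal.

**Proposition 3.2** *Let $\delta_0=0$ and $\delta_h=1/20$ for $h\ge1$. If $i$ is $(c,h)$-regular, then for $\varepsilon=\pm1$,*

$$M_i^{\varepsilon,c,h}=\varepsilon t_i^{c,h}, \tag{9}$$

$$y_i^{\varepsilon,c,h}=\begin{cases}1&\text{if }\ \varepsilon(w_i-t_i^{c,h})>\delta_h,\\ 0&\text{if }\ \varepsilon(w_i-t_i^{c,h})<-\delta_h.\end{cases} \tag{10}$$

*Proof.* We argue by descending induction on $h$, for all pixels, colours and signs together. For $h=D$, (9) is the definition of $t_c$.

Suppose that (9) and (10) hold at a scale $h\ge1$, and let $i$ be $(c,h-1)$-regular. Then $i$ is $(c,h)$-regular, and $|w_i-t_i^{c,h}|\ge1/10$ because $t_i^{c,h}\in T^{c,h-1}$. By (10), the digit selects the half of the window that contains $w_i$. So (7) gives (9) at scale $h-1$.

We must still deduce (10) from (9) at the same scale. We treat a layer $(+1,c,h)$. For $\varepsilon=-1$ the argument is identical, after reflecting $w$, $G$, $\xi$ and the windows. By (9), $\tau_i=t_i^{c,h}$ for every $(c,h)$-regular pixel. The next lemma is the reason for using several colours. Note that it assumes nothing about $j$.

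**Lemma 3.3** *Assume (9) at scale $h$. Let $i$ be $(c,h)$-regular and let $j$ be a neighbour of $i$. In layer $(+1,c,h)$:*

1. *if $w_j\ge\tau_i$ then $\pi_{ij}\ge0$, and if $w_j\le\tau_i$ then $\pi_{ij}\le0$;*
2. *if $\pi_{ij}=0$, then $j$ is $(c,h)$-regular and $\tau_j=\tau_i$.*

*Proof.* Let $L=2^h$. Let $r_k=\tau_i-L/2+kL/5$, for $k=1,\dots,4$, be the points of the other colours $c_1,\dots,c_4$ in the window of $i$.

Suppose that $j$ is $(c_k,h)$-regular. The midpoint of its $(c_k,h)$-window is at least $r_k+L/2>\tau_i$ if $w_j>r_k$, and at most $r_k-L/2<\tau_i$ otherwise. By (9) and Lemma 3.1,

$$b_{ij}^{c_k}=1\iff w_j>r_k . \tag{11}$$

In particular, (11) fails for at most one $k$.

If $w_j>r_3$, at least two votes are therefore equal to 1. If $\tau_i\le w_j\le r_3$, then $w_j$ is at distance at least $L/10\geq 1/10$ from $T^{c_1,h}$ and from $T^{c_2,h}$. So (11) holds for $k=1,2$, and again two votes are equal to 1. Thus $w_j\ge\tau_i$ implies $\pi_{ij}\ge0$. The other half of 1 is symmetric.

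If $w_j>r_4$, at least three votes are 1, and if $w_j<r_1$, at least three are 0. So $\pi_{ij}=0$ forces $r_1\le w_j\le r_4$, which gives 2. □

To prove (10), fix the midpoint $t$ of a $(c,h)$-window, and let

$$S=\{i:\ i\text{ is }(c,h)\text{-regular},\ \tau_i=t,\ w_i>t+\delta_h,\ y_i=0\}.$$

Suppose that $S\ne\emptyset$. We set $y_i=1$ on $S$ and change some relays, as described below. Consider the terms of $E^{+1,c,h}$ that belong to an edge $\{i,j\}$ with $i\in S$.

- *$j\in S$.* Both $\pi_{ij}$ and $\pi_{ji}$ are nonnegative. We set both relays to 1. The terms change by at most $0=\xi_{ij}+\xi_{ji}$.
- *$w_j\le t+\delta_h$.* We leave the relays alone. The terms change by at most $\alpha_{ij}$, which equals $\xi_{ij}$ because $w_i>w_j$.
- *$j\notin S$, $w_j>t+\delta_h$ and $\pi_{ij}>0$.* We leave the relays alone. Since $v_{ij}=1$, the terms change by $-\alpha_{ij}\le\xi_{ij}$.
- *$j\notin S$, $w_j>t+\delta_h$ and $\pi_{ij}=0$.* Then $j$ is regular with $\tau_j=t$, so $y_j=1$ and $\pi_{ji}\ge0$. We set both relays to 1. The three absolute values had a sum of at least 1 and now vanish. The terms change by at most $-\alpha_{ij}\le\xi_{ij}$.

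By Lemma 3.3 there is no other case. Using (5), (6) and Lemma 3.1, we find that $E^h$ changes by at most

$$\sum_{i\in S}\Big(\psi_i+\sum_j\xi_{ij}\Big)=\sum_{i\in S}(\psi_i-p_i)\le\sum_{i\in S}(t-w_i)<-\delta_h|S| .$$

The only other energies affected are $B^k$ and $E^k$ for $k<h$, through $M_i^{+1,c,k}$. This quantity changes by $2^{h-1}$. It occurs at most $8\Delta+1$ times in $B^k$, and once in $E^k$. So these energies add to $F$ at most

$$|S|\,\Gamma\sum_{0\le l<2h}\omega^l\ \le\ \delta_h|S|\,\omega^{2h},$$

the sum being empty for $h=0$. Hence $F$ strictly decreases, a contradiction. So $S=\emptyset$, which is the first line of (10).

The second line follows in the same way from the set where $w_i<t-\delta_h$ and $y_i=1$. One exchanges 0 and 1 and uses the second inequality in (6). The change of $E^h$ is then at most $\sum_{i\in S}(p_i-\psi_i)<-\delta_h|S|$. □

### 3.4 Decoding

We now work in layer $(+1,0,0)$. Its windows are the intervals between consecutive integers. Let $z_i$ be the integer nearest to $w_i$ if $w_i$ is not a half-integer, and let $z_i=w_i-\frac12+y_i$ otherwise.

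*The image $z$ solves (3).* Fix $t\in\{\frac12,\dots,n-\frac12\}$. Under our assumptions on the data, $H_i$ is differentiable at $t$, and the coefficient of $\theta_i$ in $(P_t)$ is $H_i'(t)$. By (5), $J(\theta)\ge-\sum_ip_i\theta_i$, with equality for $\theta^*=\chi_{\{w>t\}}$. Moreover, $H_i'(t)-p_i$ has the sign of $t-w_i$. So $\theta^*$ solves $(P_t)$, as in [5, Prop. 2.7].

The vector $\chi_{\{z>t\}}$ equals $y$ on $Z=\{i:w_i=t\}$, and equals $\theta^*$ elsewhere. The digits and relays of our layer appear only in $E^{+1,0,0}$. Let us minimize this energy over the relays and regard the result as a function of $(y_i)_{i\in Z}$. Each $i\in Z$ is regular, with $\tau_i=t$ and $\psi_i=H_i'(t)$. For a neighbour $j$ of $i$, Lemma 3.3 leaves two possibilities.

- If $\pi_{ij}\ne0$, then $j\notin Z$ and the optimal relay is $v_{ij}=\theta_j^*$. The edge contributes $\alpha_{ij}|y_i-\theta_j^*|$ plus a constant.
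- If $\pi_{ij}=0$, then $j$ is regular with $\tau_j=t$, and $\pi_{ji}=0$ because $w_i=t$. The edge contributes $\alpha_{ij}|y_i-y_j|$. If $j\notin Z$, then $y_j=\theta_j^*$ by (10).

Thus $(y_i)_{i\in Z}$ minimizes the energy of $(P_t)$ among the vectors equal to $\theta^*$ outside $Z$. Since $\theta^*$ is one of them, $\chi_{\{z>t\}}$ solves $(P_t)$. This holds for every $t$, so $z$ solves (3).

*The value $z_i$ can be read from the nodes of pixel $i$.* We use the following rule. If there is an integer $k$ such that

$$M_i^{+1,c,0}=k-\frac12+\frac c5\qquad\text{for }c=1,2,3,4, \tag{12}$$

output $k$. Otherwise output $M_i^{+1,0,0}-\frac12+y_i^{+1,0,0}$. Outputs are truncated to $[0,n]$, which has no effect at a minimizer.

Suppose that (12) holds. The pixel is regular for one of the colours $1,2$, so $w_i<k+2/5$. It is also regular for one of the colours $3,4$, so $w_i>k-2/5$. Hence $z_i=k$.

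Suppose that (12) holds for no $k$. Then $i$ is $(0,0)$-regular. Indeed, if $|w_i-k|<1/10$ for an integer $k$, the pixel is regular for the four other colours, and (9) gives (12). By (9) and (10), the second output is then $z_i$. This completes the proof of Theorem 2.2. □

## 4 Lower bounds

### 4.1 The ROF model

*Proof of Proposition 2.3.* Take a periodic grid with $N>2n+1$ pixels and an integer $a$ with $0\le a\le\min\{n,4\lambda\}$. Let $G=0$ at one pixel and $G=a$ at all the others.

For $t>a$, the only solution of $(P_t)$ is $\theta\equiv0$. For $t<a$, the energy of $\theta=1-\chi_S$ exceeds that of $\theta\equiv1$ by $J(\chi_S)+\sum_{i\in S}(G_i-t)$. If $S$ is a nonempty proper subset, at least four edges leave it, and this quantity is at least $4\lambda-t>0$. If $S$ is the whole grid, it is at least $(N-1)/2-n>0$.

So $z\equiv a$ is the only solution of (1), and $\varphi(0;\cdot)$ must take each of these values $a$. □

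The rest of this section proves Theorem 2.4, for a fixed local representation. The idea is that a region where the data terms cancel can carry a staircase through all the levels. Each step must switch a node whose switching costs energy, and a minimizer cannot afford to switch such a node twice.

We use one standard fact about a sublattice $\mathcal L$ of $\{0,1\}^I$ (see [3]). Call two nodes equivalent if they have the same value in every element of $\mathcal L$. *If $x<y$ are consecutive in $\mathcal L$, they differ on exactly one equivalence class.* Indeed, if $z\in\mathcal L$ separated two nodes on which they differ, then $(x\vee z)\wedge y$ would lie strictly between them.

### 4.2 Three test images

We use grids of even width, tiled by aligned horizontal dominoes of two pixels. A domino is *blank* if its data are $(g^+,g^-)$, and *marked $a$* if they are $(g_a,g_a)$. Choose $\eta>0$ such that $H(g_a,z)-H(g_a,a)\ge\eta|z-a|$ for all $a$ and $z$.

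After subtraction of a constant, a blank domino has data cost $\beta(z_i-z_{i+e_1})$, and the energy (3) is at least

$$(\lambda-\beta)\sum_i|z_{i+e_1}-z_i|+\lambda\sum_i|z_{i+e_2}-z_i|+\eta\sum_{i\text{ marked}}|z_i-\operatorname{mark}(i)| . \tag{13}$$

Equality holds if $z$ is constant on each row and agrees with the marks.

In the *blank image*, all dominoes are blank. By (13), all its solutions are constant.

Fix an integer $K\ge2\lambda/\eta$, and let $T\ge1$. The *banded image* consists of $K$ rows marked $0$, then $n+1$ groups of $T$ blank rows, then $K$ rows marked $n$. We call the groups *plateaus* and number them $0,\dots,n$. An image $z$ is a *staircase* if it equals $a$ on plateau $a$, for every $a$.

The *pinned image* differs from the banded image in a single column of dominoes. In that column, the dominoes of plateau $a$ are marked $a$.

Consider a column of pixels in either of the last two images, and let $z_-\le z_+$ be its extreme values. Its vertical variation and its two bands contribute to (13) at least

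$$2\lambda(z_+-z_-)+K\eta\,(z_-+n-z_+)\ge2\lambda n .$$

The staircase that agrees with the bands has energy exactly $2\lambda n$ per column. Therefore *all solutions for the banded image are constant on each row, and all solutions for the pinned image are staircases.*

### 4.3 A staircase on a grid of bounded width

**Proposition 4.1** *Let $P=2\,m!$. For every $T$, the energy $F$ of the banded image that is $P$ dominoes wide has a minimizer which decodes to a staircase.*

It will be essential that $P$ does not depend on $T$.

*Proof.* We need an elementary lemma on walks. Let $A$ be a finite set and $\Phi:A\times A\to\mathbb R$. A *walk* of length $k\ge1$ is a sequence $x_0,\dots,x_k$ in $A$, and its cost is $\sum_l\Phi(x_{l-1},x_l)$. It is *optimal* if no walk with the same length and endpoints is cheaper.

We say that $\Phi$ is *normalized* if all closed walks have nonnegative cost and one of them has cost zero. This can always be achieved by subtracting from $\Phi$ the least mean cost of a simple cycle.

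**Lemma 4.2** *If $\Phi$ is normalized, there is an $R$ such that every optimal walk of length at least $R$ contains a closed subwalk of cost zero.*

*Proof.* Let $s=|A|$ and $C=\max|\Phi|$. There is a closed walk of cost zero and length at most $s$. Going round it gives walks of every length with cost at most $sC$. Hence an optimal walk costs at most $(s+2)C$. Deleting closed subwalks shows that every walk costs at least $-sC$.

Let $\gamma>0$ be a lower bound for the positive costs of closed walks of length at most $s$. Any $s$ consecutive steps contain a closed subwalk. So a walk of length at least $ks$, with no closed subwalk of cost zero, costs at least $k\gamma-sC$. For an optimal walk this bounds $k$. □

Let $A$ be the set of states of the nodes in one column of dominoes of the banded image. Let $\Phi(X,Y)$ be the energy of a column in state $X$, plus its interaction with the next column in state $Y$, and normalize it. Configurations on the banded image are then closed walks, and those of cost zero are minimizers.

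Take a minimizer for a very wide pinned image. Its columns, other than the pinned one, form an optimal walk. By Lemma 4.2 this walk contains a closed subwalk of cost zero, say of length $r$. Repeating it $P$ times gives a minimizer $X$ for the banded image that is $rP$ dominoes wide. Since decoding is pixelwise, $X$ decodes to a staircase.

Let $\mathcal M$ be the lattice of minimizers for this image, and let $\sigma$ be the horizontal shift by one domino. It preserves $\mathcal M$ and permutes the equivalence classes of nodes. Put

$$X'=\bigwedge_k\sigma^{kP}X\in\mathcal M .$$

We claim that $X'$ has the same decoding as $X$. If not, the decoding changes at some step of a maximal chain from $X'$ to $X$ in $\mathcal M$. Let $Q$ be the class switched at that step, so that $X'=0$ and $X=1$ on $Q$.

The decodings before and after the step are constant on each row, so they differ on a whole row. Thus $Q$ has a node in every pixel of that row, and so has each class $\sigma^kQ$. Distinct classes are disjoint, and a pixel has only $m$ nodes. The orbit of $Q$ therefore has at most $m$ elements, and $\sigma^PQ=Q$. But then $X=1$ on $Q$ implies $X'=1$ on $Q$, a contradiction.

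So $X'$ decodes to a staircase, has cost zero and has period $P$. One period of it is the required minimizer. □

### 4.4 Counting the nodes

We now read configurations row by row, on grids that are $P$ dominoes wide. Let $A=\{0,1\}^I$, where $I$ is the set of nodes in one row. Let $\Phi(x,y)$ be the energy of a blank row in state $x$, plus its interaction with the next blank row in state $y$, and normalize it. Let $\Phi_k(x,y)$ be the least cost of a walk of length $k$ from $x$ to $y$. All these functions are submodular on $A\times A$, and none depends on $T$.

Let $\mathcal L$ be the set of states that lie on a closed walk of cost zero. Choose one such walk for each state of $\mathcal L$, and let $q\ge3$ be a common multiple of their lengths. Then $\mathcal L$ is the set where the nonnegative submodular function $x\mapsto\Phi_q(x,x)$ vanishes. So it is a sublattice.

For $x,y\in\mathcal L$, the sequence $k\mapsto\Phi_{kq}(x,y)$ is nonincreasing, since a loop of cost zero can be inserted at $x$. It is constant for $k\ge|A|$, since a longer $\Phi_q$-walk contains a closed subwalk that can be deleted. Replacing $q$ with $|A|q$, we may assume that

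$$d(x,y):=\Phi_q(x,y)=\Phi_{kq}(x,y)\qquad\text{for all }k\ge1\text{ and }x,y\in\mathcal L .$$

Then $d$ is submodular on $\mathcal L\times\mathcal L$, vanishes on the diagonal and satisfies the triangle inequality.

Each $x\in\mathcal L$ is a row of a minimizer for the blank image of height $q$. It therefore decodes to a constant, which we denote by $\ell(x)$. In the same way, the blank image of height $2q$ shows that

$$d(x,y)+d(y,x)=0\quad\Longrightarrow\quad\ell(x)=\ell(y). \tag{14}$$

Let $R$ be given by Lemma 4.2 for $\Phi_q$, and apply Proposition 4.1 with $T=q(R+1)$. The blank rows of the resulting minimizer form an optimal walk for $\Phi$. Those whose height is a multiple of $q$ form an optimal walk for $\Phi_q$. By Lemma 4.2, each plateau $a$ contains such a row with a state $x^a\in\mathcal L$. Since the minimizer decodes to a staircase and the walk is optimal,

$$\ell(x^a)=a,\qquad d(x^0,x^n)=\sum_{a=1}^nd(x^{a-1},x^a). \tag{15}$$

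To use (15) we determine the form of $d$.

**Lemma 4.3** *There are weights $\mu_v\ge0$, $v\in I$, constant on each equivalence class of $\mathcal L$, and a function $\kappa$ on $\mathcal L$, such that*

$$d(x,y)=\sum_{v\in I}\mu_v|x_v-y_v|+\kappa(y)-\kappa(x). \tag{16}$$

*Proof.* Submodularity, applied to the pairs $(x,y)$ and $(z,z)$, gives

$$d(x,y)\ge d(x\wedge z,y\wedge z)+d(x\vee z,y\vee z). \tag{17}$$

Together with the triangle inequality, this shows that $d(x,y)=d(x,z)+d(z,y)$ whenever $x\le z\le y$ or $x\ge z\ge y$.

For arbitrary $x,y$, we apply (17) first with $z=x$, and then to the pair $(x,x\vee y)$ with $z=y$:

$$d(x,y)\ \ge\ d(x,x\wedge y)+d(x,x\vee y)\ \ge\ d(x,x\wedge y)+d(x\wedge y,y)\ \ge\ d(x,y).$$

Hence

$$d(x,x\vee y)=d(x\wedge y,y),\qquad d(x,y)=d(x,x\wedge y)+d(x\wedge y,y). \tag{18}$$

Let $\bot$ be the least element of $\mathcal L$, and put $u(x)=d(\bot,x)$ and $u'(x)=d(x,\bot)$. The first identity in (18) says that $u$ is modular, that is, $u(x\vee y)+u(x\wedge y)=u(x)+u(y)$. So is $u'$, because $(x,y)\mapsto d(y,x)$ satisfies the same assumptions as $d$.

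Let $\rho=(u+u')/2$ and $\kappa=(u-u')/2$. The function $\rho$ is modular. It is also nondecreasing, since $2(\rho(y)-\rho(x))=d(x,y)+d(y,x)\ge0$ for $x\le y$. The second identity in (18) becomes

$$d(x,y)=\rho(x)+\rho(y)-2\rho(x\wedge y)+\kappa(y)-\kappa(x). \tag{19}$$

Take a maximal chain $\bot=z^0<\dots<z^s$ in $\mathcal L$, and let $Q_k$ be the class switched at step $k$. For $x\in\mathcal L$, the difference $\rho(x\wedge z^k)-\rho(x\wedge z^{k-1})$ is zero if $x=0$ on $Q_k$. By modularity, it is $\rho(z^k)-\rho(z^{k-1})$ if $x=1$ on $Q_k$. Summing over $k$ gives $\rho(x)=\sum_v\mu_vx_v$, where

$$\mu_v=\frac{\rho(z^k)-\rho(z^{k-1})}{|Q_k|}\quad\text{for }v\in Q_k,$$

and $\mu_v=0$ for the nodes that are constant on $\mathcal L$. Substituting in (19) gives (16). □

Call a node $v$ *rigid* if $\mu_v>0$. By (15) and (16),

$$\sum_v\mu_v\Big(\sum_{a=1}^n|x^a_v-x_v^{a-1}|-|x_v^n-x_v^0|\Big)=0 .$$

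Every bracket is nonnegative, so *a rigid node changes its value at most once along $x^0,\dots,x^n$.*

Fix a pixel $o$ of the row, and let $1\le a\le n$. Join $x^{a-1}$ to $x^a$ in $\mathcal L$ by a maximal chain going down to $x^{a-1}\wedge x^a$, followed by a maximal chain going up. At some step, $\ell$ changes. The class switched at that step has three properties:

- its nodes take different values in $x^{a-1}$ and in $x^a$;
- its nodes are rigid, by (14) and (16);
- it contains a node of $o$, because the value decoded at $o$ changes.

So for each $a$, some rigid node of $o$ changes between $x^{a-1}$ and $x^a$. These $n$ nodes are distinct, and $m\ge n$. Theorem 2.4 is proved. □

**Remark 4.4** The customary way to obtain a graph is to fix a coding of the levels and to represent each term of the energy by its own network, as in the framework of [16]. Suppose that this is done, with finite capacities, for the terms $\frac12(z-g)^2$ and $\lambda|z-z'|$ of (1). Omitting the first network at missing pixels gives a local representation of inpainting. By Theorem 2.4 it has at least $n$ nodes per pixel, auxiliary nodes included. Theorem 2.2 therefore cannot be obtained by such a term-by-term coding.

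## 5 Comparisons

Table 1 compares the three reductions on the four-neighbour grid.

| method | cuts | nodes per pixel | data terms |
|---|---|---|---|
| dyadic [5, 9] | $\lceil\log_2(n+1)\rceil$, adaptive | $1$ | convex |
| Ishikawa [15] | $1$ | $n$ | arbitrary |
| Section 3 | $1$ | at most $220(\lceil\log_25n\rceil+1)$ | of the form (4) |

*Table 1: Exact reductions of (3) to minimum cuts.*

We have not tried to optimize the constant. For 16-bit images the bound is 4400 nodes per pixel, against 65535 for Ishikawa's graph. For 8-bit images Ishikawa's graph is the smaller one. In both cases the weights in (8) call for multiple-precision arithmetic.

Taken together, the two theorems exhibit a discontinuity.

**Corollary 5.1** *Let $\lambda>1$ and $H(g,z)=|z-g|+\frac\mu2(z-g)^2$, with $g\in\{0,\dots,n\}$. For every $\mu>0$ there is a local representation with at most $220(\lceil\log_25n\rceil+1)$ nodes per pixel. For $\mu=0$ the least number of nodes per pixel of a local representation is exactly $n$.*

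*Proof.* For $\mu>0$, divide the energy by $\mu$ and apply Theorem 2.2. For $\mu=0$, combine Theorem 2.4 with Ishikawa's graph. □

**Remark 5.2** Independence of the size of the image cannot be dropped from Theorem 2.4. Let $\lambda$ be an integer, so that the energy (2) takes integer values. On images with at most $N$ pixels, the choice $\mu=1/(Nn^2)$ changes this energy by at most $1/2$. Every minimizer of the perturbed problem then solves (2). So (2) can be solved by one cut with $O(\log n)$ nodes per pixel, if the capacities may have $O(\log n\cdot\log(Nn\lambda))$ bits.

## 6 Conclusion

The cuts of the dyadic method can be merged into a single fixed graph with $O(\log n)$ nodes per pixel for the ROF model. Within the class of local representations, nothing of the kind is possible for TV-$L^1$ with $\lambda>1$ or for inpainting, where Ishikawa's graph has exactly the least number of nodes. The difference comes from the margin (6). With it, a small perturbation of a binary problem affects only the pixels whose value is close to the threshold. Without it, a large region can be undecided among all the levels at once.

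Two questions remain open. We do not know whether $O(\log n)$ nodes per pixel can be reached for (1) with integer capacities polynomial in $n$ and $\lambda$; ours are quasi-polynomial. Also, the proof of Theorem 2.4 uses periodic images and the correctness of every minimum cut. We have not proved the bound $n$ for constructions that are required to work only on rectangles with free boundary, or only for one distinguished minimum cut.
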